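\documentclass[abstract,10pt,DIV=12]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\Ja}{\bar{J}_a}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sat}{sat}

\title{Exact Non-Local Extremum Seeking at Bounded Speed\\ with Optimal Rate and Noise Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a single integrator in $\R^n$ that seeks a maximizer of the average of an unknown objective function over a ball. For smooth objectives and small measurement errors, Suttner, Ebenbauer, and Dashkovskiy proved an input-to-state stability estimate up to a residual, which is made small by speeding up the dither. We prove this estimate without residual, for every continuous objective and under every prescribed speed limit. The assumption on the averaged objective is unchanged. Our control law combines a quasi-periodic spherical dither, a low-pass filter, and a shrinking dead zone. In the absence of noise, the averaged objective never decreases along the transformed state. For objectives of H\"older order $s\geq1$, a gradient dominance condition, and $n\geq3$, the optimality gap decays like $t^{-2s/(n-2)}$ down to an explicit noise level. We show that no deterministic causal controller of bounded speed can improve the exponent or the constant in the noise gain, and that periodic dithers cannot guarantee exact convergence if $n\geq3$.
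\end{abstract}

\section{Introduction}
Extremum seeking control optimizes an unknown function by means of real-time measurements of its values \cite{KW}. A scheme that follows the gradient of this function can be trapped by any local extremum. This matters, for example, in source seeking, where the measured field is often irregular on small scales. A dither of large amplitude can be a remedy \cite{Tan}, because the system then responds to a local average of the field \cite{SK}. To keep this effect, the amplitude has to stay large. The question arises how accurately a system of limited speed can then locate the optimum.

Our starting point is the main theorem of Suttner, Ebenbauer, and Dashkovskiy \cite{SED}. They move a single integrator in $\R^n$ along a closed curve on a sphere of radius $a$ around a center $\tx$. By the divergence theorem, the center approximately follows the gradient of the ball average $\Ja$ of a smooth objective $J$. Let $V$ be the amount by which $\Ja$ falls short of a desired level. If $\Ja$ has no undesired critical points and the measurement error $d$ is small, then \cite[Theorem~1]{SED} gives
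\begin{equation}\label{eq:old}
V(\tx(t))\leq\max\big\{\beta(V(\tx(t_0)),t-t_0),\ \gamma(\|d\|)\big\}+\varepsilon
\end{equation}
with comparison functions $\beta$ and $\gamma$. For each $\varepsilon>0$, the frequency and the fineness of the curve have to be chosen sufficiently large. More recently, Williams \cite{Wil} used rationally independent frequencies to obtain the gradient of a kernel-smoothed objective as the exact averaged vector field. His result admits locally Lipschitz objectives, and its conclusion is again practical stability. Convergence to a zero of an averaged vector field is known for quasi-stochastic approximation with vanishing gain. Under additional regularity hypotheses, Lauand and Meyn \cite{LM} obtain rates arbitrarily close to $t^{-2}$ for the distance to that zero.

This paper strengthens \eqref{eq:old} for the same plant, the same function $\Ja$, and the same assumption on its critical points. Theorem~\ref{thm:1} gives $\varepsilon=0$ at every fixed frequency and for every continuous $J$, together with a monotonicity property and explicit expressions for the noise margin and the gain. Theorem~\ref{thm:2} gives a rate in terms of the smoothness of $J$. For the smooth objectives of \cite{SED}, every polynomial rate can be assigned under gradient dominance. Theorem~\ref{thm:3} contains matching lower bounds for all deterministic causal controllers. It also shows that a change of the control law is unavoidable: if $n\geq3$, then every scheme with a periodic dither fails to converge for some small smooth perturbation of a quadratic objective.

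The central step is an estimate of the gradient error that holds at each instant, and in which the motion of the center contributes only a \emph{relative} error. Several of our tools are known. The use of the divergence theorem is taken from \cite{SED,SK}; see also \cite{FKM}. Non-resonant frequencies are used in \cite{Wil,LM}, and the particular ones below also appear in \cite{MNK}. Dead zones are classical in adaptive control \cite{PN}, and flat changes of variables are classical in quadrature \cite{IMT}. Our quadrature lemma belongs to the theory of weighted Birkhoff averages \cite{DY,TL} (see \cite{TZZ} for unweighted averages), and it sums small divisors in the manner of R\"ussmann \cite{Rus}. The exponent $s/(n-2)$ is known from quadrature of Sobolev functions along curves of given length \cite{EGNS}. The lower bound on the rate adapts the bump function method of Bakhvalov \cite{Bak} to feedback systems.

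Section~\ref{sec:2} states the problem and describes the idea. Section~\ref{sec:3} introduces the control law. The results are stated in Section~\ref{sec:4} and applied to two examples in Section~\ref{sec:5}. The proofs are collected in the Appendix.

\section{Problem statement and underlying idea}\label{sec:2}
Fix an integer $n\geq2$ and a radius $a>0$. The plant and its measured output are
\begin{equation}\label{eq:plant}
\dot x=u,\qquad \hat y=J(x)+d(t),
\end{equation}
where $x,u\in\R^n$. The function $J\colon\R^n\to\R$ is continuous, and the disturbance $d$ is measurable with finite essential supremum norm $\|d\|$. The controller has access to $\hat y$ only. As in \cite{SED}, the goal is to maximize
\[
\Ja(x):=\frac{1}{\vol(\Ball)}\int_{\Ball}J(x+az)\dd z,
\]
where $\Ball$ is the closed Euclidean unit ball. We use the bar in the same way for other functions. The divergence theorem gives
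\begin{equation}\label{eq:div}
\nabla\Ja(x)=\frac{1}{a\vol(\Ball)}\int_{\partial\Ball}J(x+a\zeta)\,\zeta\dd\zeta
\end{equation}
for smooth $J$, where $\mathrm{d}\zeta$ is the surface measure. By locally uniform approximation, $\Ja$ is of class $C^1$ and \eqref{eq:div} holds for every continuous $J$. The constant
\[
\kappa:=\frac{1}{a\vol(\Ball)}\int_{\partial\Ball}|\zeta_1|\dd\zeta
\]
will determine the effect of noise. For instance, $\kappa=3/(2a)$ if $n=3$. Taking inner products of \eqref{eq:div} with unit vectors, we obtain
\begin{equation}\label{eq:kappa}
\begin{aligned}
|\nabla\Ja(x)|&\leq\kappa\max_{\zeta\in\partial\Ball}|J(x+a\zeta)|,\\
|\nabla\Ja(x)-\nabla\Ja(x')|&\leq\kappa\max_{\zeta\in\partial\Ball}|J(x+a\zeta)-J(x'+a\zeta)|.
\end{aligned}
\end{equation}

A moving sensor can estimate \eqref{eq:div} by filtering its past measurements. Apart from noise, two errors occur. First, a path of finite length covers the sphere incompletely. We let the memory of the filter grow, so that this error tends to zero at a fixed dither speed. Second, the center of the sphere moves while the measurements are taken. We tie the velocity of the center to the filter output, so that this error is bounded by a small fraction of the gradient itself, up to the other errors. Finally, a dead zone keeps the center at rest whenever the filter output could be due to the first error. As a result, every motion of the center increases $\Ja$, unless the gradient is at the noise level.

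To quantify the first error, we need a measure of regularity. A \emph{modulus} is a concave increasing bijection $\mu$ of $[0,\infty)$ with $\mu(1)=1$. Every modulus is subadditive and satisfies
\begin{equation}\label{eq:mu}
\mu(c\,\xi)\leq c\,\mu(\xi)\quad\text{for }c\geq1,\qquad \min\{\xi,1\}\leq\mu(\xi).
\end{equation}
A \emph{regularity pair} $(s,\mu)$, with its norm $\|F\|_{s,\mu}$ for functions $F$ on a ball or on the whole space, is one of the following.
\begin{itemize}
\item $s=1$ and $\mu$ is any modulus. Then $\|F\|_{1,\mu}$ is the least $M$ such that $|F(x)|\leq M$ and $|F(x)-F(x')|\leq M\mu(|x-x'|)$ for all $x,x'$.
\item $s>1$ and $\mu=\id$. Let $j$ be the largest integer below $s$. Then $\|F\|_{s,\id}$ is the least $M$ that bounds $|F|$, the operator norms of $\mathrm{D}F,\ldots,\mathrm{D}^jF$, and the H\"older constant of $\mathrm{D}^jF$ with exponent $s-j\in(0,1]$.
\end{itemize}
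Every continuous function on a closed ball has a finite norm $\|\cdot\|_{1,\mu}$ for some $\mu$. Indeed, one can take the least concave majorant of its modulus of continuity, add the identity, and normalize. For locally Lipschitz functions, $\mu=\id$ will do.

\section{Control law and closed-loop system}\label{sec:3}
Define spherical coordinates $\phi_n\colon\R^{n-1}\to\partial\Ball$ recursively by
\[
\phi_2(\vartheta_0):=\begin{bmatrix}\cos\vartheta_0\\ \sin\vartheta_0\end{bmatrix},\qquad
\phi_{j+1}(\vartheta_0,\ldots,\vartheta_{j-1}):=\begin{bmatrix}\sin(\vartheta_{j-1})\,\phi_j(\vartheta_0,\ldots,\vartheta_{j-2})\\ \cos\vartheta_{j-1}\end{bmatrix}.
\]
On $(0,2\pi)\times(0,\pi)^{n-2}$, the surface element is $\prod_{j=1}^{n-2}|\sin\vartheta_j|^j$. As a periodic function, it has kinks. We remove them by reparametrizing the polar angles. Let
\[
\chi(\vartheta):=c_\chi\int_0^\vartheta\sin(\xi)\exp(-1/\sin^2\xi)\dd\xi,
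\]
where $c_\chi$ is determined by $\chi(\pi)=\pi$. The function $\chi$ is smooth and $2\pi$-periodic, and it maps each of $(0,\pi)$ and $(\pi,2\pi)$ diffeomorphically onto $(0,\pi)$. Since $\chi'$ vanishes to infinite order at its zeros, $|\chi'|$ is smooth as well. For $\theta=(\theta_0,\ldots,\theta_{n-2})$, set
\begin{align*}
\Phi(\theta)&:=\phi_n\big(\theta_0,\chi(\theta_1),\ldots,\chi(\theta_{n-2})\big),\\
\Psi(\theta)&:=\frac{2\pi^{n-1}}{a\vol(\Ball)}\,\Phi(\theta)\prod_{j=1}^{n-2}\sin^j(\chi(\theta_j))\,|\chi'(\theta_j)|.
\end{align*}
Both maps are smooth and $2\pi$-periodic in each argument. Let $\langle\cdot\rangle$ denote the mean over $[0,2\pi]^{n-1}$. On this cube, $\Phi$ covers almost every point of the sphere $2^{n-2}$ times. Substitution and \eqref{eq:div} therefore yield
\begin{equation}\label{eq:mean}
\big\langle J(x+a\Phi)\,\Psi\big\rangle=\nabla\Ja(x),\qquad \big\langle|v^\top\Psi|\big\rangle=\kappa
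\end{equation}
for all $x\in\R^n$ and all unit vectors $v$. The relative frequencies of the dither are
\[
\nu:=\big[1,\ 2^{1/(n-1)},\ \ldots,\ 2^{(n-2)/(n-1)}\big]^\top\in\R^{n-1}.
\]

Fix a regularity pair $(s,\mu)$, a real number $\alpha>0$, and an integer $p$ such that
\begin{equation}\label{eq:alpha}
(n-2)\,\alpha\leq s,\qquad p>\max\{\alpha,1\}.
\end{equation}
The remaining control parameters are a frequency $\omega>0$, a gain $b\in(0,1]$, an initial dead zone radius $R>0$, and a growth rate $\varrho\in(0,\frac{1}{4p}]$. These ranges are in force throughout the paper. If the controller is switched on at time $t_0$, then we set
\[
T(t):=1+\varrho\,\omega\,(t-t_0),\qquad r(t):=R\,\mu\big(T(t)^{-\alpha}\big).
\]
With $\sat(\xi):=\min\{1,\max\{0,\xi\}\}$, define the continuous dead zone map
\[
Q(z,r):=\mu^{-1}\big(b\sat(|z|-r)\big)\,\frac{z}{|z|},\qquad Q(0,r):=0.
\]
The control law is
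\begin{equation}\label{eq:law}
u=a\,\omega\,\mathrm{D}\Phi(\omega t\nu)\,\nu+\frac{\omega}{T(t)}\,Q(\eta_p,r(t)),
\end{equation}
where $\eta_p$ is the output of a chain of $p$ low-pass filters with states $\eta_1,\ldots,\eta_p\in\R^n$ and input $\hat y\,\Psi(\omega t\nu)$. In terms of the center $\tx(t):=x(t)-a\Phi(\omega t\nu)$, the closed-loop system, including the filters, reads
\begin{subequations}\label{eq:loop}
\begin{align}
\dot{\tx}&=\frac{\omega}{T}\,Q(\eta_p,r),\\
\dot\eta_1&=\frac{\omega}{T}\Big(\big(J(\tx+a\Phi(\omega t\nu))+d\big)\Psi(\omega t\nu)-\eta_1\Big),\\
\dot\eta_i&=\frac{\omega}{T}\,(\eta_{i-1}-\eta_i),\qquad i=2,\ldots,p.
\end{align}
\end{subequations}
Carath\'eodory solutions exist because the right-hand side is continuous in the state. They need not be unique, and our statements apply to all of them. Since $|\dot{\tx}|\leq\omega$ and the filters are linear, every maximal solution is defined on $[t_0,\infty)$.

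\begin{remark}
Regardless of $J$ and $d$, the input satisfies $|u|\leq(1+a\max|\mathrm{D}\Phi\,\nu|)\,\omega$. The results below hold for every $\omega>0$. Hence any prescribed speed limit can be respected.
\end{remark}

\section{Main results}\label{sec:4}
We begin with the accuracy of $\eta_p$ as an estimate of the gradient at the current center.

\begin{proposition}\label{prop:1}
Let $K\subset\R^n$ be compact, and let $M,\delta,\bar\eta_0>0$. Suppose that $\|J\|_{s,\mu}\leq M$ on a closed ball containing $K+a\Ball$. For every $\iota\in(0,1)$, there exist $b_0\in(0,1]$ and $c_0>0$, depending only on $\iota$ and on
\begin{equation}\label{eq:data}
n,\ a,\ s,\ \alpha,\ p,\ M,\ \delta,\ \bar\eta_0,
\end{equation}
with the following property. Let $b\leq b_0$ and $\|d\|\leq\delta$, and consider a solution of \eqref{eq:loop} with $\max_i|\eta_i(t_0)|\leq\bar\eta_0$. Then, for every $t\geq t_0$ with $\tx([t_0,t])\subset K$,
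\begin{equation}\label{eq:prop1}
\big|\eta_p(t)-\nabla\Ja(\tx(t))\big|\leq\iota\,|\nabla\Ja(\tx(t))|+(1+\iota)^2\kappa\|d\|+c_0\,\mu\big(T(t)^{-\alpha}\big).
\end{equation}
\end{proposition}

The proof is given in Appendix~\ref{app:A}. The dead zone absorbs the last term in \eqref{eq:prop1}. This leads to a differential inequality for the closed-loop system itself.

\begin{proposition}\label{prop:2}
Let $K,M,\delta,\bar\eta_0$ be as in Proposition~\ref{prop:1}, and let $\lambda>1$. There exist $\iota\in(0,\frac14)$, $b_0\in(0,1]$, and $R_0>0$, depending only on $\lambda$ and \eqref{eq:data}, such that the following holds for $b\leq b_0$ and $R\geq R_0$. If $d$, the solution, and $t$ are as in Proposition~\ref{prop:1}, and if $g:=\nabla\Ja(\tx(t))$ satisfies $|g|>\lambda\kappa\|d\|$, then
\begin{equation}\label{eq:prop2}
\frac{\mathrm{d}}{\mathrm{d}t}\Ja(\tx(t))\geq\frac{\omega}{T(t)}\,\frac{\iota|g|}{2}\,\mu^{-1}\Big(b\sat\big(3\iota|g|-2r(t)\big)\Big)\geq0.
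\end{equation}
\end{proposition}

For stability, we use the hypothesis of \cite[Theorem~1]{SED}.

\begin{assumption}\label{ass:1}
For some real numbers $y_0<y_*$, the set $K_0:=\{x:\Ja(x)\geq y_0\}$ is compact, and no $x\in K_0$ with $\Ja(x)<y_*$ is a critical point of $\Ja$.
\end{assumption}

We disregard the trivial case $K_0=\emptyset$ and define
\begin{align*}
V(x)&:=\max\{y_*-\Ja(x),0\},\\
g_0&:=\min\{|\nabla\Ja(x)|:\Ja(x)=y_0\}>0,\\
\Gamma(\xi)&:=\max\{V(x):x\in K_0,\ |\nabla\Ja(x)|\leq\xi\},\qquad\xi\geq0.
\end{align*}
The last maximum is taken over a nonempty set, since $\Ja$ has a global maximizer in $K_0$. The function $\Gamma$ is nondecreasing. By compactness and Assumption~\ref{ass:1}, $\Gamma(\xi)\to\Gamma(0)=0$ as $\xi\to0$. Consequently, $\Gamma(\lambda\kappa\xi)$ is bounded above by the class $\mathcal K$ function $\gamma(\xi):=\xi+\int_1^2\Gamma(\lambda\kappa\xi z)\dd z$. As usual, a continuous function $\beta$ is of class $\mathcal{KL}$ if it is of class $\mathcal K$ in its first argument and nonincreasing with limit zero in its second argument.

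\begin{theorem}\label{thm:1}
Let $J$ be continuous and let Assumption~\ref{ass:1} hold. Choose a regularity pair $(s,\mu)$ and $M>0$ such that $\|J\|_{s,\mu}\leq M$ on a closed ball containing $K_0+(a+1)\Ball$, and choose $\alpha,p$ as in \eqref{eq:alpha}. Let $\bar\eta_0>0$, $0<\delta<g_0/\kappa$, and $1<\lambda<g_0/(\kappa\delta)$. Let $\iota,b_0,R_0$ be given by Proposition~\ref{prop:2}, and fix $b\leq b_0$, $R\geq R_0$, and $\varrho\leq\frac1{4p}$.

Then there exists $\beta$ of class $\mathcal{KL}$ with $\beta(\xi,0)=\xi$ for all $\xi\geq0$ such that the following holds for every $\omega>0$, every $t_0\in\R$, every $d$ with $\|d\|\leq\delta$, and every maximal solution of \eqref{eq:loop} with $\tx(t_0)\in K_0$ and $\max_i|\eta_i(t_0)|\leq\bar\eta_0$.
\begin{enumerate}[label=(\roman*)]
\item For all $t\geq t_0$, we have $\tx(t)\in K_0$ and $\max_i|\eta_i(t)|\leq\max\{\bar\eta_0,(M+\delta)\max|\Psi|\}$.
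\item The function $t\mapsto\max\{V(\tx(t)),\Gamma(\lambda\kappa\|d\|)\}$ is nonincreasing.
\item For all $t\geq t_0$,
\begin{equation}\label{eq:thm1}
V(\tx(t))\leq\max\big\{\beta\big(V(\tx(t_0)),\omega(t-t_0)\big),\ \Gamma(\lambda\kappa\|d\|)\big\}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
Estimate \eqref{eq:thm1} is \eqref{eq:old} with $\varepsilon=0$. If large frequencies are allowed, as in \cite{SED}, then nothing is lost in the transient either. Indeed, let $\beta'$ be any function of class $\mathcal{KL}$ with $\beta'(\xi,0)=\xi$, and let $\varepsilon>0$. Choose $t'>0$ such that $\beta'(\xi,t')\geq\xi-\varepsilon$ for $\xi\leq y_*-y_0$. For every $\omega$ with $\beta(y_*-y_0,\omega t')\leq\varepsilon$, estimate \eqref{eq:thm1} implies \eqref{eq:old} with $\beta'$ in place of $\beta$.
\end{remark}

\begin{remark}
Like the thresholds for the dither in \cite{SED}, the numbers $b_0$ and $R_0$ depend on $J$, here through the bound $M$. If $J$ is not locally Lipschitz, then the design also uses a modulus for $J$. Unlike the scheme in \cite{SED}, ours has a clock that starts at $t_0$ and gains that decay. In both schemes, the state $x$ stays at distance $a$ from the center $\tx$, and the maximizers of $\Ja$ may differ from those of $J$.
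\end{remark}

A rate of convergence follows from the standard gradient dominance (Polyak--\L ojasiewicz) condition.

\begin{assumption}\label{ass:2}
There exists $m>0$ such that $|\nabla\Ja(x)|^2\geq2m\,V(x)$ for all $x\in K_0$.
\end{assumption}

\begin{theorem}\label{thm:2}
In the situation of Theorem~\ref{thm:1}, suppose that $\mu=\id$, that Assumption~\ref{ass:2} holds, and that $2\alpha\varrho\leq\iota^2bm/(1+\kappa M)$. Set $A:=\max\{y_*-y_0,R^2/(2m\iota^2)\}$. Then the solutions considered there satisfy
\begin{equation}\label{eq:thm2}
V(\tx(t))\leq\max\Big\{\frac{A}{(1+\varrho\,\omega(t-t_0))^{2\alpha}},\ \frac{\lambda^2\kappa^2\|d\|^2}{2m}\Big\}
\end{equation}
for all $t\geq t_0$.
\end{theorem}

For $n\geq3$, condition \eqref{eq:alpha} admits $\alpha=s/(n-2)$. If $n=2$, or if $J$ is smooth, then every $\alpha>0$ is available. Proposition~\ref{prop:2} and Theorems~\ref{thm:1} and~\ref{thm:2} are proved in Appendix~\ref{app:B}.

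Finally, we show that both terms in \eqref{eq:thm2} are sharp, even for nearly quadratic objectives. Fix $s\geq1$ and $h\in(0,1/\kappa)$. Set $J_0(x):=-|x|^2/2$ and
\[
\mathcal J:=\{J_0+P:\ \|P\|_{s,\id}\leq h\text{ on }\R^n\}.
\]
For $J=J_0+P\in\mathcal J$, we have $\nabla\Ja(x)=-x+\nabla\bar P_a(x)$. By \eqref{eq:kappa}, the number $\kappa h$ bounds both $|\nabla\bar P_a|$ and the Lipschitz constant of $\nabla\bar P_a$. Hence $\Ja$ is $(1-\kappa h)$-strongly concave, its gradient is $(1+\kappa h)$-Lipschitz, and its maximizer $x_J$ lies in $\Ball$. Write $V_J:=\Ja(x_J)-\Ja$. Assumptions~\ref{ass:1} and~\ref{ass:2} hold with $y_*=\Ja(x_J)$, any $y_0<y_*$, and $m=1-\kappa h$. Once $y_*-y_0$ is fixed, the sets $K_0$ lie in a common ball and $g_0^2\geq2m(y_*-y_0)$. Therefore, for a given initial state, \emph{one} tuning of \eqref{eq:law} gives \eqref{eq:thm2} on all of $\mathcal J$ with the same constants.

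We compare this with arbitrary controllers. Let $t_0=0$ and fix $x(0)$. A \emph{causal controller} is a deterministic rule that assigns to each output history $\hat y|_{[0,t]}$ an input $u(t)$ and an estimate $\hat x(t)\in\R^n$. It may know $x(0)$ and $\mathcal J$, and its memory is unlimited. We only require that, for $J\in\mathcal J$ and bounded continuous $d$, the loop with \eqref{eq:plant} has exactly one absolutely continuous solution on each interval $[0,t]$. The law \eqref{eq:law} with $\hat x=\tx$ is an example.

\begin{theorem}\label{thm:3}
The following statements hold for every causal controller. In (a), (b), and (d), we assume that $n\geq3$ and $d=0$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $|u|$ never exceeds $\bar u>0$. Then, for every $t\geq0$, there is a smooth $J\in\mathcal J$ with
\[
V_J(\hat x(t))\geq c\,h^2\,(1+\bar ut)^{-2s/(n-2)},
\]
where $c>0$ depends only on $n,a,s$.
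\item Under the same speed limit, there is a single $J\in\mathcal J$ with $\limsup_{t\to\infty}t^{2\alpha'}V_J(\hat x(t))=\infty$ for every $\alpha'>s/(n-2)$.
\item For every $\lambda>1$ and every sufficiently small $\delta>0$, there are a smooth $J\in\mathcal J$ and a disturbance with $\|d\|\leq\delta$ such that
\[
\limsup_{t\to\infty}V_J(\hat x(t))\geq\frac{\kappa^2\delta^2}{2\lambda^2(1+\kappa h)}.
\]
\item Suppose that $x(t)-\hat x(t)=aU(t)$ for a periodic Lipschitz map $U$. Then there is a smooth $J\in\mathcal J$ for which $V_J(\hat x(t))$ does not tend to zero.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:C}. By (a), the first term in \eqref{eq:thm2} has the optimal order in time and in speed. By (b), the exponent cannot be raised even if the constant may depend on $J$. Since $\lambda-1$ and $h$ can be arbitrarily small, (c) shows that $\kappa$ in \eqref{eq:thm1} and \eqref{eq:thm2} cannot be replaced by a smaller number. Statement (d) applies to every dither in \cite{SED}, whatever filters or gain schedules are added.

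\section{Examples}\label{sec:5}
We verify the assumptions analytically for two objectives in dimension $n=3$. Averaging over a ball of radius $a$ multiplies $\cos(kx_i)$ by $3(\sin(ka)-ka\cos(ka))/(ka)^3$. For $ka\geq1$, this factor has absolute value at most $6/(ka)^2$. Thus the second derivative of the averaged cosine is bounded by $6/a^2$.

\subsection{Example 1}
The Weierstrass function $W(\xi):=\sum_{j\geq0}2^{-j}\cos(4^j\xi)$ is H\"older continuous with exponent $1/2$ and nowhere differentiable \cite{Har}. Let
\[
J(x)=-\tfrac12|x|^2+W(x_1)+W(x_2)+W(x_3),\qquad a=4.
\]
Since $W(\xi)-\xi^2/2$ is monotone on no interval, the local maximizers of $J$ are dense in $\R^3$. The stability theorems in \cite{SED,Wil} do not apply. By termwise differentiation, the Hessian of $\Ja$ is diagonal with entries at most $-1+12/a^2=-1/4$. Moreover, $\Ja$ is even. Its only critical point is therefore the origin, which is also the global maximizer of $J$. Theorem~\ref{thm:1} applies with $s=\alpha=1$, $p=2$, $\mu(\xi)=\sqrt\xi$, and any $y_0<y_*=\Ja(0)$. For $d=0$, the center converges to the global maximizer of $J$.

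\subsection{Example 2}
Let $J(x)=-\frac12|x|^2+\sum_{i=1}^3\cos(kx_i)$ with $k\geq1$, and let $a=3$. For large $k$, this smooth function has many local maximizers. Here $\Ja$ is even and $\frac13$-strongly concave, so that $m=\frac13$ and $V(x)\geq|x|^2/6$ for $y_*=\Ja(0)$. Also, $\kappa=\frac12$. For every $\alpha>0$, Theorem~\ref{thm:2} provides a tuning with
\[
|\tx(t)|\leq\max\big\{\sqrt{6A}\;T(t)^{-\alpha},\ \tfrac32\lambda\|d\|\big\}.
\]
Since $g_0\to\infty$ as $y_0\to-\infty$, any bounded set of initial states and any noise bound $\delta$ can be accommodated.

\section{Conclusions and outlook}
The ball-averaged objective can be maximized exactly, monotonically, and at any fixed speed, even if the measured function is only continuous. Under gradient dominance and for $n\geq3$, the optimal decay exponent of the gap is $2s/(n-2)$, and the optimal noise gain is determined by $\kappa$. We have not determined the optimal rate for H\"older exponents below one or for degenerate maxima, and our lower bounds do not cover randomized controllers. Because the gains decay, the method is intended for static objectives. Tracking a drifting objective would require a mechanism that shortens the memory of the filter again.

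\begin{thebibliography}{99}\small
\bibitem{Bak} N.~S. Bakhvalov. On the approximate calculation of multiple integrals. \emph{J. Complexity}, 31:502--516, 2015. Russian original 1959.
\bibitem{DY} S.~Das and J.~A. Yorke. Super convergence of ergodic averages for quasiperiodic orbits. \emph{Nonlinearity}, 31:491--501, 2018.
\bibitem{EGNS} M.~Ehler, M.~Gr\"af, S.~Neumayer, and G.~Steidl. Curve based approximation of measures on manifolds by discrepancy minimization. arXiv:1910.06124.
\bibitem{FKM} A.~D. Flaxman, A.~T. Kalai, and H.~B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. In \emph{Proc. SODA}, 385--394, 2005.
\bibitem{Har} G.~H. Hardy. Weierstrass's non-differentiable function. \emph{Trans. Amer. Math. Soc.}, 17:301--325, 1916.
\bibitem{IMT} M.~Iri, S.~Moriguti, and Y.~Takasawa. On a certain quadrature formula. \emph{J. Comput. Appl. Math.}, 17:3--20, 1987.
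\bibitem{KW} M.~Krsti\'c and H.-H. Wang. Stability of extremum seeking feedback for general nonlinear dynamic systems. \emph{Automatica}, 36:595--601, 2000.
\bibitem{LM} C.~K. Lauand and S.~Meyn. Extremely fast convergence rates for extremum seeking control with Polyak--Ruppert averaging. arXiv:2206.00814.
\bibitem{MNK} P.~McNamee, Z.~Nili Ahmadabadi, and M.~Krsti\'c. Extremum seeking (ES) is practically stable whenever model-based ES is stable. arXiv:2507.15713.
\bibitem{PN} B.~B. Peterson and K.~S. Narendra. Bounded error adaptive control. \emph{IEEE Trans. Automat. Control}, 27:1161--1168, 1982.
\bibitem{Rus} H.~R\"ussmann. On optimal estimates for the solutions of linear partial differential equations of first order with constant coefficients on the torus. In \emph{Lecture Notes in Physics} 38, 598--624. Springer, 1975.
\bibitem{SED} R.~Suttner, C.~Ebenbauer, and S.~Dashkovskiy. Non-local extremum seeking based on the divergence theorem. arXiv:2603.01200.
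\bibitem{SK} R.~Suttner and M.~Krsti\'c. Nonlocal nonholonomic source seeking despite local extrema. arXiv:2303.16027.
\bibitem{Tan} Y.~Tan, D.~Ne\v{s}i\'c, I.~Mareels, and A.~Astolfi. On global extremum seeking in the presence of local extrema. \emph{Automatica}, 45:245--251, 2009.
\bibitem{Tim} A.~F. Timan. \emph{Theory of Approximation of Functions of a Real Variable}. Pergamon, 1963.
\bibitem{TL} Z.~Tong and Y.~Li. Optimal rates of uniform convergence for weighted Birkhoff averages via almost all rotations. arXiv:2607.06907.
\bibitem{TZZ} S.~N.~T. Tu, J.~Zhang, and S.~Zhu. Convergence rate of Birkhoff average for toral quasi-periodic rotations and applications. arXiv:2608.02489.
\bibitem{Wil} A.~Williams. Multivariable extremum seeking for locally Lipschitz objectives. arXiv:2609.04401.
\end{thebibliography}

\appendix
\section{Proof of Proposition~\ref{prop:1}}\label{app:A}
We regard all signals as functions of the slow time $\sigma:=\varrho^{-1}\ln T(t)\geq0$. Since $\mathrm{d}\sigma/\mathrm{d}t=\omega/T$, this removes the factor $\omega/T$ from \eqref{eq:loop}. The filter chain becomes time-invariant, and its impulse response is the probability density
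\[
w(\tau):=\frac{\tau^{p-1}\ee^{-\tau}}{(p-1)!},\qquad\tau\geq0.
\]
We have $T=\ee^{\varrho\sigma}$, and the phase $\omega t\nu$ becomes $\theta(\sigma):=(\omega t_0+(\ee^{\varrho\sigma}-1)/\varrho)\,\nu$. We use this formula for negative $\sigma$ too. Then
\begin{equation}\label{eq:phase}
\theta(\sigma-\tau)=\theta(\sigma)-\ee^{\varrho\sigma}\psi(\tau)\,\nu,\qquad\psi(\tau):=(1-\ee^{-\varrho\tau})/\varrho.
\end{equation}
We first treat a resting center, then bound the motion of the center, and finally combine the two estimates.

\subsection{Approximation for a resting center}
\begin{lemma}\label{lem:1}
There exists $C>0$, depending only on $n,s,\alpha,p$, such that
\[
\Big|\int_0^\infty w(\tau)\,F\big(\vartheta-T\psi(\tau)\nu\big)\dd\tau-\langle F\rangle\Big|\leq C\,\|F\|_{s,\mu}\,\mu(T^{-\alpha})
\]
for all $T\geq1$, all $\vartheta\in\R^{n-1}$, and all $F\colon\R^{n-1}\to\R$ that are $2\pi$-periodic in each argument and have finite norm.
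\end{lemma}

\begin{proof}
Denote the expression inside the absolute value by $\Lambda F$. The functional $\Lambda$ is linear, vanishes on constants, and satisfies $|\Lambda F|\leq2\sup|F|$. Set $N:=n-1$ and $q:=s/\alpha$. By \eqref{eq:alpha}, we have $q\geq N-1$ and $qp>s$. The value of $C$ may change from line to line.

\begin{claim}\label{cl:1}
For real $\xi\neq0$, we have $\big|\int_0^\infty w(\tau)\ee^{-\ii\xi\psi(\tau)}\dd\tau\big|\leq C|\xi|^{-p}$.
\end{claim}
Set $w_0:=w$ and $w_{j+1}:=(\ee^{\varrho\tau}w_j)'$ for $j<p$. By induction, $w_j$ is the product of $\ee^{-(1-j\varrho)\tau}$ and a polynomial of degree less than $p$, whose coefficients are bounded in terms of $p$. For $j<p$, this polynomial is divisible by $\tau^{p-1-j}$. Note that $1-j\varrho\geq3/4$ for $j\leq p$. Let $Z_j:=\int_0^\infty w_j\ee^{-\ii\xi\psi}\dd\tau$. Since $\psi'=\ee^{-\varrho\tau}$, integration by parts gives $Z_j=(w_j(0)+Z_{j+1})/(\ii\xi)$ for $j<p$. Hence $Z_0=(\ii\xi)^{-p}(w_{p-1}(0)+Z_p)$, which proves Claim~\ref{cl:1}.

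\begin{claim}\label{cl:2}
If $P$ is a trigonometric polynomial of degree at most $L\geq1$ in each variable, then $|\Lambda P|\leq C\,(L^q/T)^p\sup|P|$.
\end{claim}
Let $k\in\mathbb Z^N\setminus\{0\}$. The polynomial $X^N-2$ is irreducible over $\mathbb Q$, so $k^\top\nu$ is a nonzero algebraic integer in the field $\mathbb Q(2^{1/N})$ of degree $N$. The product of its images under the $N$ complex embeddings is a nonzero integer, and each image has modulus at most $2N|k|_\infty$. It follows that
\[
|k^\top\nu|\geq(2N|k|_\infty)^{-(N-1)}\geq(2N|k|_\infty)^{-q}.
\]
Thus the numbers $k^\top\nu$ with $|k|_\infty\leq L$, one of which is zero, have mutual distances at least $(4NL)^{-q}$. Each Fourier coefficient of $P$ is bounded by $\sup|P|$. By Claim~\ref{cl:1},
\[
|\Lambda P|\leq C\sup|P|\sum_{0<|k|_\infty\leq L}|T\,k^\top\nu|^{-p}\leq2C\sup|P|\sum_{j\geq1}\Big(\frac{(4NL)^q}{jT}\Big)^p.
\]
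Since $p>1$, this proves Claim~\ref{cl:2}.

Now assume that $\|F\|_{s,\mu}=1$, and set $e_l:=\mu(2^{-ls})$. Jackson's theorem in several variables \cite[Chapter~5]{Tim} provides, for every integer $l\geq0$, a trigonometric polynomial $P_l$ of degree at most $2^l$ in each variable with $\sup|F-P_l|\leq Ce_l$, where $C$ depends only on $N$ and $s$. Set $P_{-1}:=0$. By \eqref{eq:mu} and $e_0=1$, we have $\sup|P_l-P_{l-1}|\leq Ce_l$ for all $l\geq0$. Choose the integer $j\geq0$ with $2^{jq}\leq T<2^{(j+1)q}$. Then $e_l\leq2^{(j-l)s}e_j$ for $l\leq j$. Writing $F=(F-P_j)+\sum_{l=0}^j(P_l-P_{l-1})$ and using Claim~\ref{cl:2}, we get
\[
|\Lambda F|\leq Ce_j\Big(1+\sum_{l=0}^j2^{(j-l)(s-qp)}\Big)\leq Ce_j.
\]
Finally, $2^{-js}\leq2^sT^{-\alpha}$ implies $e_j\leq2^s\mu(T^{-\alpha})$.
\end{proof}

\subsection{Displacement of the center}
For a solution of \eqref{eq:loop}, define the weighted maximum
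\[
S(\sigma):=\max_{0\leq\tau\leq\sigma}\ee^{-\tau/4}|\eta_p(\sigma-\tau)|,
\]
as in Razumikhin-type arguments for delay equations.

\begin{lemma}\label{lem:2}
For $0\leq\tau\leq\sigma$, we have $\mu\big(|\tx(\sigma)-\tx(\sigma-\tau)|\big)\leq6\,b\,\ee^{\tau/4}S(\sigma)$.
\end{lemma}

\begin{proof}
Split $[\sigma-\tau,\sigma]$ into its intersections with $[\sigma-j,\sigma-j+1]$ for $j=1,\ldots,\lceil\tau\rceil$. On the $j$th piece, $|\mathrm{d}\tx/\mathrm{d}\sigma|\leq\mu^{-1}(b|\eta_p|)\leq\mu^{-1}(b\,\ee^{j/4}S(\sigma))$. The piece has length at most one, so the displacement on it obeys the same bound. By subadditivity of $\mu$, the quantity in question is at most
\[
b\,S(\sigma)\sum_{j=1}^{\lceil\tau\rceil}\ee^{j/4}\leq b\,S(\sigma)\,\frac{\ee^{(\tau+1)/4}}{1-\ee^{-1/4}}\leq6\,b\,\ee^{\tau/4}S(\sigma).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:1}}
We consider only times up to which $\tx$ has remained in $K$. All constants depend only on $\iota$ and \eqref{eq:data}. Set $g(\sigma):=\nabla\Ja(\tx(\sigma))$ and $E(\sigma):=\mu(\ee^{-\alpha\varrho\sigma})$. From $\alpha\varrho\leq1/4$, \eqref{eq:mu}, and the definition of $S$, we obtain
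\begin{equation}\label{eq:slow}
\ee^{-\sigma/4}\leq T^{-\alpha}\leq E(\sigma),\qquad E(\sigma-\tau)\leq\ee^{\tau/4}E(\sigma),\qquad S(\sigma-\tau)\leq\ee^{\tau/4}S(\sigma)
\end{equation}
for $0\leq\tau\leq\sigma$.

Fix $\sigma$ and let $F:=J(\tx(\sigma)+a\Phi)\Psi$. Then $\langle F\rangle=g(\sigma)$ by \eqref{eq:mean}. Since $\Phi$ and $\Psi$ are smooth and periodic, each component of $F$ has norm $\|\cdot\|_{s,\mu}$ at most $CM$. This follows from \eqref{eq:mu} if $s=1$, and from the chain and product rules if $s>1$. Variation of constants in the filter chain gives $\eta_p(\sigma)-g(\sigma)=I_1+I_2+I_3+I_4$ with
\begin{align*}
I_1&:=\sum_{i=1}^p\frac{\sigma^{p-i}\ee^{-\sigma}}{(p-i)!}\,\eta_i(0)-\int_\sigma^\infty w(\tau)\,F\dd\tau,\\
I_2&:=\int_0^\infty w(\tau)\,F\dd\tau-\langle F\rangle,\\
I_3&:=\int_0^\sigma w(\tau)\,d(\sigma-\tau)\,\Psi\dd\tau,\\
I_4&:=\int_0^\sigma w(\tau)\,\big(J(\tx(\sigma-\tau)+a\Phi)-J(\tx(\sigma)+a\Phi)\big)\Psi\dd\tau.
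\end{align*}
In the integrands, $F$, $\Phi$, and $\Psi$ are evaluated at $\theta(\sigma-\tau)$.

The term $I_1$ is bounded by a polynomial in $\sigma$ times $\ee^{-\sigma}$. Hence $|I_1|\leq CE(\sigma)$ by \eqref{eq:slow}. Lemma~\ref{lem:1} and \eqref{eq:phase} give $|I_2|\leq CE(\sigma)$.

For $I_3$, let $v$ be a unit vector. We apply Lemma~\ref{lem:1} to the Lipschitz function $|v^\top\Psi|$, with $(1,\id,\alpha/s)$ in place of $(s,\mu,\alpha)$. Condition \eqref{eq:alpha} remains valid for these values. Using \eqref{eq:mean} and maximizing over $v$, we get
\[
|I_3|\leq\|d\|\big(\kappa+C_1T^{-\alpha/s}\big).
\]
If $C_1T^{-\alpha/s}\leq\iota\kappa$, then this is at most $(1+\iota)\kappa\|d\|$. Otherwise $1\leq(C_1/(\iota\kappa))^sT^{-\alpha}$, and therefore $\|d\|C_1T^{-\alpha/s}\leq\delta C_1\leq CE(\sigma)$. In both cases, $|I_3|\leq(1+\iota)\kappa\|d\|+CE(\sigma)$.

For $I_4$, we use $|J(x)-J(x')|\leq M\mu(|x-x'|)$, Lemma~\ref{lem:2}, and $\int_0^\infty w(\tau)\ee^{\tau/4}\dd\tau=(4/3)^p$. This yields $|I_4|\leq B_1bS(\sigma)$ with $B_1:=6(4/3)^pM\max|\Psi|$. Altogether, there is $C_2>0$ such that
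\begin{equation}\label{eq:err}
|\eta_p(\sigma)-g(\sigma)|\leq B_1bS(\sigma)+\Delta(\sigma),\qquad\Delta(\sigma):=(1+\iota)\kappa\|d\|+C_2E(\sigma).
\end{equation}

It remains to bound $S$ by the current gradient. By \eqref{eq:kappa} and Lemma~\ref{lem:2},
\[
|g(\sigma-\tau)|\leq|g(\sigma)|+6\kappa Mb\,\ee^{\tau/4}S(\sigma).
\]
We apply \eqref{eq:err} at time $\sigma-\tau$ and use \eqref{eq:slow}. With $B:=B_1+6\kappa M$, we obtain
\[
\ee^{-\tau/4}|\eta_p(\sigma-\tau)|\leq|g(\sigma)|+BbS(\sigma)+\Delta(\sigma)
\]
for $0\leq\tau\leq\sigma$. Let $b\leq b_0:=\min\{1,\iota/(2B)\}$. Maximizing over $\tau$ gives $S\leq2(|g|+\Delta)$. Inserting this into \eqref{eq:err}, we arrive at $|\eta_p-g|\leq\iota|g|+(1+\iota)\Delta$. This proves \eqref{eq:prop1} with $c_0:=2C_2$.\qed

\section{Proofs of the stability results}\label{app:B}
\subsection{Proof of Proposition~\ref{prop:2}}
Choose $\iota\in(0,\frac14)$ with $(1+\iota)^2\leq\lambda(1-4\iota)$. Let $b_0,c_0$ be given by Proposition~\ref{prop:1}, and set $R_0:=c_0/\iota$. If $|g|>\lambda\kappa\|d\|$ and $R\geq R_0$, then \eqref{eq:prop1} implies
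\begin{equation}\label{eq:rel}
|\eta_p-g|\leq(1-3\iota)|g|+\iota r.
\end{equation}
In particular,
\begin{equation}\label{eq:excess}
|\eta_p|-r\geq3\iota|g|-2r.
\end{equation}
If $|\eta_p|\leq r$, then $\dot{\tx}=0$, and by \eqref{eq:excess} all terms in \eqref{eq:prop2} vanish. Suppose that $|\eta_p|>r$. Then \eqref{eq:rel} gives $(1-\iota)|\eta_p|\leq(2-3\iota)|g|$, so that $r<|\eta_p|\leq2|g|$. A second use of \eqref{eq:rel} gives $|\eta_p-g|\leq(1-\iota)|g|$. Hence $g^\top\eta_p\geq\iota|g|^2$, and so $g^\top\eta_p/|\eta_p|\geq\iota|g|/2$. Now \eqref{eq:prop2} follows from \eqref{eq:excess} and the definition of $Q$.\qed

\subsection{Proof of Theorem~\ref{thm:1}}
We use Proposition~\ref{prop:2} with $K:=K_0+\Ball$ and abbreviate $\Gamma_d:=\Gamma(\lambda\kappa\|d\|)$. Note that $\tx$ is of class $C^1$.

(i) Suppose that $t_1:=\sup\{t:\tx([t_0,t])\subset K_0\}$ is finite. Then $\Ja(\tx(t_1))=y_0$, so $|\nabla\Ja(\tx(t_1))|\geq g_0>\lambda\kappa\delta$. On a short interval after $t_1$, we still have $\tx\in K$ and $|\nabla\Ja(\tx)|>\lambda\kappa\delta$. By \eqref{eq:prop2}, $\Ja(\tx)$ does not decrease there. This contradicts the definition of $t_1$. Thus $\tx$ stays in $K_0$ and $|\hat y|\leq M+\delta$ almost everywhere. The bound on $\eta_i$ follows because the state of each filter is a weighted average of its initial value and its past inputs.

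(ii) Whenever $V(\tx)>\Gamma_d$, the definition of $\Gamma$ gives $|\nabla\Ja(\tx)|>\lambda\kappa\|d\|$. At such times, $V(\tx)=y_*-\Ja(\tx)$ has a nonpositive derivative by \eqref{eq:prop2}. This proves (ii).

(iii) Fix $v\in(0,y_*-y_0]$. By Assumption~\ref{ass:1},
\[
g_v:=\min\{|\nabla\Ja(x)|:x\in K_0,\ V(x)\geq v\}>0.
\]
Choose $\sigma_v\geq0$ with $R\mu(\ee^{-\alpha\varrho\sigma_v})\leq\iota g_v$. Suppose that $V(\tx)>\max\{v,\Gamma_d\}$ at some slow time $\sigma\geq\sigma_v$. By (ii), the same holds on $[0,\sigma]$. On $[\sigma_v,\sigma]$, inequality \eqref{eq:prop2} then gives
\[
\frac{\mathrm{d}}{\mathrm{d}\sigma}V(\tx)\leq-c_v,\qquad c_v:=\frac{\iota g_v}{2}\,\mu^{-1}\big(b\sat(\iota g_v)\big)>0.
\]
Hence $\sigma\leq\sigma_v+(y_*-y_0)/c_v$. This bound does not depend on $\omega$, $t_0$, $d$, or the solution.

Let $v_j:=2^{-j}(y_*-y_0)$. Since $\omega(t-t_0)=(\ee^{\varrho\sigma}-1)/\varrho$, there is a fixed sequence $0=\tau_0<\tau_1<\cdots$ tending to infinity such that $V(\tx(t))\leq\max\{v_j,\Gamma_d\}$ whenever $\omega(t-t_0)\geq\tau_j$. Let $\varphi$ be the piecewise linear function with nodes $\varphi(\tau_j)=2v_j$. It decreases to zero, and $\varphi\geq v_j$ on $[\tau_j,\tau_{j+1}]$. Together with (ii), this gives
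\[
V(\tx(t))\leq\max\big\{\min\{V(\tx(t_0)),\varphi(\omega(t-t_0))\},\ \Gamma_d\big\}.
\]
The function $\beta(\xi,\tau):=\ee^{-\tau}\xi+(1-\ee^{-\tau})\min\{\xi,\varphi(\tau)\}$ is of class $\mathcal{KL}$. It satisfies $\beta(\xi,0)=\xi$ and $\beta(\xi,\tau)\geq\min\{\xi,\varphi(\tau)\}$. This proves \eqref{eq:thm1}.\qed

\subsection{Proof of Theorem~\ref{thm:2}}
Assumption~\ref{ass:2} gives $\Gamma_d\leq\lambda^2\kappa^2\|d\|^2/(2m)$. It therefore suffices to show that $V(\tx)\leq\max\{AT^{-2\alpha},\Gamma_d\}$. Suppose that this fails at a slow time $\sigma_2$. By Theorem~\ref{thm:1}(ii), $V(\tx)>\Gamma_d$ on $[0,\sigma_2]$. Since $A\geq y_*-y_0$, there is a last time $\sigma_1\in[0,\sigma_2)$ at which $T^{2\alpha}V(\tx)\leq A$. On $(\sigma_1,\sigma_2]$, the gradient $g=\nabla\Ja(\tx)$ satisfies $|g|^2\geq2mAT^{-2\alpha}\geq r^2/\iota^2$. Moreover, $|g|\leq\kappa M$ by \eqref{eq:kappa}. Hence
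\[
\sat(3\iota|g|-2r)\geq\sat(\iota|g|)\geq\frac{\iota|g|}{1+\kappa M},
\]
and \eqref{eq:prop2} yields
\[
\frac{\mathrm{d}}{\mathrm{d}\sigma}V(\tx)\leq-\frac{\iota^2b\,|g|^2}{2(1+\kappa M)}\leq-\frac{\iota^2bm}{1+\kappa M}\,V(\tx)\leq-2\alpha\varrho\,V(\tx).
\]
Thus $T^{2\alpha}V(\tx)=\ee^{2\alpha\varrho\sigma}V(\tx)$ is nonincreasing on $[\sigma_1,\sigma_2]$. It is then at most $A$ at $\sigma_2$, which is a contradiction.\qed

\section{Proof of Theorem~\ref{thm:3}}\label{app:C}
Causality and uniqueness have the following consequence, which we use repeatedly. Let $x$ be the closed-loop path for $(J,d)$, and suppose that $J'(x(t))+d'(t)=J(x(t))+d(t)$ on $[0,t_1]$ for another pair $(J',d')$. Then $(J',d')$ produces the same $x$ and the same $\hat x$ on $[0,t_1]$.

\subsection{Perturbations that cannot be detected}
\begin{lemma}\label{lem:3}
Suppose that $J$, $J+P$, and $J-P$ belong to $\mathcal J$. Then, for every $x\in\R^n$,
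\[
\max\{V_{J+P}(x),V_{J-P}(x)\}\geq\frac{|\nabla\bar P_a(x_J)|^2}{2(1+\kappa h)}.
\]
\end{lemma}

\begin{proof}
Denote the right-hand side by $D$. The gradient of $\Ja\pm\bar P_a$ is $(1+\kappa h)$-Lipschitz and equals $\pm\nabla\bar P_a(x_J)$ at $x_J$. A gradient step from $x_J$ with step size $1/(1+\kappa h)$ shows that $\max(\Ja\pm\bar P_a)\geq\Ja(x_J)\pm\bar P_a(x_J)+D$. Adding the two inequalities gives $V_{J+P}(x)+V_{J-P}(x)\geq2V_J(x)+2D\geq2D$.
\end{proof}

\begin{lemma}\label{lem:4}
Let $n\geq3$ and $\alpha_0:=s/(n-2)$. There exists $c_*>0$, depending only on $n,a,s$, with the following property. For every $x_*\in\R^n$ and every curve of length at most $L$, there is a smooth function $P$ that vanishes on the curve and satisfies
\[
\|P\|_{s,\id}\leq1,\qquad\sup|P|\leq(1+L)^{-\alpha_0},\qquad|\nabla\bar P_a(x_*)|\geq c_*(1+L)^{-\alpha_0}.
\]
\end{lemma}

\begin{proof}
We may assume that $x_*=0$. All constants depend only on $n,a,s$. Let $0<\ell\leq\min\{1,a/4\}$, and choose a maximal $4\ell$-separated set of points $z_i$ in the cap $\{x\in a\,\partial\Ball:x_1\geq a/2\}$. The balls of radius $4\ell$ around these points cover the cap, so there are at least $c_1\ell^{-(n-1)}$ of them. The balls $z_i+\ell\Ball$ have mutual distances at least $2\ell$. Hence the curve meets at most $1+L/(2\ell)\leq(1+L)/\ell$ of them. Take
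\[
\ell:=c_2(1+L)^{-1/(n-2)},\qquad c_2:=\min\big\{1,\ a/4,\ (c_1/2)^{1/(n-2)}\big\}.
\]
Then $(1+L)/\ell=c_2^{n-2}\ell^{-(n-1)}$, and the curve misses at least $\frac12c_1\ell^{-(n-1)}$ balls.

Fix a smooth function $H\colon\R^n\to[0,1]$ with support in the interior of $\Ball$ and with $H=1$ on $\frac12\Ball$. Define $P(x):=c_3\ell^s\sum_iH((x-z_i)/\ell)$, where the sum runs over the missed balls. Let $j\geq0$ be the largest integer below $s$. The supports are disjoint, so $|\mathrm{D}^lP|\leq Cc_3\ell^{s-l}$ for $l\leq j+1$. Consequently,
\[
|\mathrm{D}^jP(x)-\mathrm{D}^jP(x')|\leq2Cc_3\,\ell^{s-j}\min\{1,|x-x'|/\ell\}\leq2Cc_3|x-x'|^{s-j}.
\]
A sufficiently small $c_3\in(0,1]$ gives the first two inequalities. On the support of $P$, we have $x_1\geq a/4$. For each missed ball, $P$ equals $c_3\ell^s$ on a part of $a\,\partial\Ball$ of area at least $c_4\ell^{n-1}$. By \eqref{eq:div}, the first component of $\nabla\bar P_a(0)$ is therefore at least a constant multiple of $\ell^s$.
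\end{proof}

\subsection{Proof of the four statements}
(a) The path for $J_0$ on $[0,t]$ has length at most $\bar ut$. Let $P$ be given by Lemma~\ref{lem:4} for this path and $x_*=0$. The objectives $J_0\pm hP$ produce the same estimate $\hat x(t)$. Since $1+\kappa h<2$, Lemma~\ref{lem:3} gives the claim for one of them, with $c:=c_*^2/4$.

(b) Choose increasing times $t_j\geq\ee^{j^2}$, $j\geq1$, recursively such that
\[
4h(1+\bar ut_{j+1})^{-\alpha_0}\leq v_j:=c\,4^{-j}h^2(1+\bar ut_j)^{-2\alpha_0}.
\]
Starting from $J_0$, define $J_j:=J_{j-1}\pm2^{-j}hP_j$. Here $P_j$ is given by Lemma~\ref{lem:4} for the point $x_{J_{j-1}}$, the path for $J_{j-1}$ on $[0,t_j]$, and $L=\bar ut_j$. Both signs give elements of $\mathcal J$ and the same estimate $\hat x(t_j)$. By Lemma~\ref{lem:3}, we can choose the sign so that $V_{J_j}(\hat x(t_j))\geq v_j$. The series of perturbations converges in $\|\cdot\|_{s,\id}$, and $J:=\lim J_j$ belongs to $\mathcal J$.

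By induction on $i$, the paths for all $J_i$ with $i\geq j$ coincide on $[0,t_j]$, and every $P_i$ with $i\geq j$ vanishes on this common path. Hence $J$ and $J_j$ produce the same $\hat x(t_j)$. Moreover,
\[
|V_J-V_{J_j}|\leq2\sup|J-J_j|\leq2h(1+\bar ut_{j+1})^{-\alpha_0}\leq v_j/2.
\]
It follows that $V_J(\hat x(t_j))\geq v_j/2$. Since $t_j\geq\ee^{j^2}$, we have $t_j^{2\alpha'}v_j\to\infty$ for every $\alpha'>\alpha_0$.

(c) Let $P$ be the product of $\tanh(kx_1)$ and a smooth compactly supported function with values in $[0,1]$ that equals one on $a\Ball$. Then $|P|\leq1$. By \eqref{eq:div} and dominated convergence, $|\nabla\bar P_a(0)|\geq\kappa/\lambda$ for some large $k$. Let $\delta\leq h/\|P\|_{s,\id}$, and let $x$ be the path for $J_0$ with $d=0$. The objectives $J_0\pm\delta P$ with the disturbances $d(t)=\mp\delta P(x(t))$ produce the same $\hat x$ for all times. By Lemma~\ref{lem:3}, at every time one of the two gaps is at least $\kappa^2\delta^2/(2\lambda^2(1+\kappa h))$. For one of the two signs, this happens at arbitrarily large times.

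(d) Consider the solution for $J_0$. If $V_{J_0}(\hat x(t))$ does not tend to zero, then we are done. Otherwise $\hat x(t)\to0$, and the closure $Z$ of the path is contained in $x([0,\infty))\cup aU(\R)$. This set is a countable union of rectifiable curves. Since $n-1\geq2$, its $(n-1)$-dimensional Hausdorff measure is zero. Hence there is a point $z\in a\,\partial\Ball\setminus Z$ with positive first coordinate. Choose a smooth $P\geq0$ with $P(z)>0$ and $\|P\|_{s,\id}\leq h$, whose support lies in the open set $\{x:x_1>0\}\setminus Z$. Then $J:=J_0+P$ produces the same $\hat x$, while $\nabla\Ja(0)\neq0$ by \eqref{eq:div}. Therefore $V_J(\hat x(t))\to V_J(0)>0$.\qed

\end{document}
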